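\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\hY}{\widehat Y}
\newcommand{\hV}{\widehat V}
\newcommand{\hp}{\widehat p}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{Counterfactually Fair Regression\\ when the Latent Ability Cannot Be Recovered}
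\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study counterfactually fair regression when the latent ability is measured only through $m$ noisy responses, whose law may depend on the sensitive group. If the ability can be recovered exactly, the optimal predictor is known to be a conditional Wasserstein barycenter map. We show that this solution does not survive measurement noise: for a generic smooth model and every $m$, every fair predictor, even a randomized one, is independent of the ability. The collapse disappears if the predictor may request additional responses, even when their expected number vanishes like an arbitrary power of $1/m$. The optimal risk under exact fairness is then the barycentric risk plus $\Gamma/m+o(1/m)$. We compute $\Gamma$ in closed form, both for an external score and for a score computed from the responses. In the second case the barycenter is replaced by a new one, constrained by the Cram\'er--Rao bound of every group. We construct a post-processor that attains this risk, and prove a matching lower bound that also covers almost fair predictors. In the Rasch model, the transition between the two regimes occurs at an expected number $e^{-\Theta(m)}$ of additional responses.
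\end{abstract}

\section{Introduction}

Counterfactual fairness (CF) \cite{kusner} asks that a prediction keep the same distribution if the individual had belonged to another group. We use student evaluation as a running example. A student has a latent ability $V$, a sensitive attribute $S$, and a record influenced by both. Two students of equal ability should face the same distribution of predicted scores.

Generali Lince, Gaucher, Vie and Loiseau \cite{GGVL} give a solution of this regression problem when the noise is resampled in the counterfactual world. They identify CF with demographic parity given $V$. They then show that the best fair predictor transports each group's scores, at each ability level, to their Wasserstein barycenter. Their analysis assumes that $V$ is a known function of the features and of $S$. This fails whenever two different abilities can produce the same record. In particular it fails in item response models, and in the law school model of \cite{kusner} used in their experiments. They name imperfect recovery of $V$ as a limitation of their approach.

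We remove this assumption. The ability is measured by $m$ noisy responses, and fairness is required at the \emph{true} ability. Any estimation of $V$ therefore counts as part of the predictor. We ask whether useful fair predictors still exist, and what the best one costs.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=12pt,itemsep=2pt]
\item \textbf{CF is conditional parity in every latent model.} The equivalence in \cite{GGVL} needs no assumption on the recovery of $V$ (Proposition~\ref{prop:equiv}).
\item \textbf{Collapse for tests of fixed length.} For a generic smooth model and every $m$, all CF predictors are independent of $V$ (Theorem~\ref{thm:generic}). The optimal fair risk does not converge to the barycentric risk, although $V$ can be estimated with vanishing error.
\item \textbf{Closed-form optimal risk.} Allow a random number of additional responses, with mean $\varepsilon_m$. For every $k$, throughout the range $m^{-k}\le\varepsilon_m=o(m)$, the optimal risk under exact CF is the barycentric risk plus $\Gamma/m+o(1/m)$, with an explicit constant $\Gamma$ (Theorem~\ref{thm:main}). This is our main result.
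\item \textbf{Relaxed fairness and smaller budgets.} Tolerating an unfairness $o(m^{-2})$ does not improve $\Gamma$ (Corollary~\ref{cor:relaxed}). In the Rasch model the collapse sets in at $\varepsilon_m=e^{-\Theta(m)}$ (Theorem~\ref{thm:rasch}).
\end{itemize}

\section{Related work}

\textbf{Fair regression.} The barycentric solution under demographic parity is due to \cite{chzhen,legouic}. Its relaxations and minimax theory are developed in \cite{CS,fukuchi}, and \cite{ghassemi} treats parity conditional on observed features. Optimal CF predictors are characterized in \cite{zhou} for invertible causal models and in \cite{GGVL} for resampled noise. In all these works, the variable held fixed is observed or recoverable. Our benchmark, our unfairness measure and our definition of the counterfactual come from \cite{GGVL}.

\paragraph{Test equating.} Parity at the true ability is the analogue of Lord's \emph{equity} requirement for two test forms. Lord showed that a deterministic conversion of one score into the other cannot meet it unless the forms are perfectly reliable or strictly parallel \cite[Ch.~13]{lord}. Local equating approximates it by inserting an ability estimate in a conditional quantile map \cite{vdl}. Theorem~\ref{thm:generic} is an impossibility of the same kind. It covers randomized functions of the whole record, and it allows the scores of every group to be degraded. Theorem~\ref{thm:main} shows how to escape it.

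\paragraph{Exactness by sequential sampling.} Our results have a classical precedent in testing with nuisance parameters. There, Welch's series gives approximate solutions \cite{welch}, Linnik's analytic arguments exclude regular exact ones \cite{linnik}, and two-stage sampling can restore exactness \cite{stein}. Our exact step is a Bernoulli factory \cite{KO,NP,HNP}. Such factories turn approximate constraints into exact ones in mechanism design \cite{DHKN}, and exact simulation of one experiment from a random number of observations of another is studied in \cite{LL}. Simulation results prescribe the law of the output. Here that law must be optimized, and the risk depends on how the output is coupled with the student's own score. We also use Edgeworth and Cornish--Fisher corrections \cite{hall}, randomized telescoping sums \cite{RG}, and the integration by parts behind the van Trees inequality \cite{GL}.

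\section{Preliminary}

\paragraph{Notation.} We write $[K]=\{1,\dots,K\}$, and $\cW_2$ for the Wasserstein-2 distance. A function on a cube is \emph{smooth} if it is the restriction of a $C^\infty$ function. The norm $\|f\|_{C^k}$ is the largest supremum norm of a partial derivative of order at most $k$. The symbols $\E_{v,s}$ and $\E_s$ denote expectations given $(V,S)=(v,s)$ and given $S=s$. Limits are taken as $m\to\infty$ with the model fixed.

\subsection{Causal model}

The attribute $S\in[K]$, $K\ge2$, has weights $w_s=\PP(S=s)>0$. The ability $V$ is uniform on $\cV=[0,1]^d$ and independent of $S$. Given $(V,S)=(v,s)$, the responses $X_1,X_2,\dots$ are i.i.d.\ with law $p_{v,s}$ on a finite set $\cX$. For instance, a response may record an item drawn from a bank and the student's answer to it. Let $\hp$ be the empirical distribution of $X_1,\dots,X_m$.

\begin{assumption}\label{ass}
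For each $s$, the map $v\mapsto p_{v,s}$ is smooth and injective, has positive coordinates, and has an invertible Fisher information
\[
I_s(v)=\sum_{x}p_{v,s}(x)\,\nabla_v\log p_{v,s}(x)\,\nabla_v\log p_{v,s}(x)^\top .
\]
\end{assumption}

\noindent This assumption is in force throughout. We write $|b|_s^2=b^\top I_s(v)^{-1}b$, the point $v$ being clear from the context. The outcome $Y$ depends on the other variables only through the features $\mathbf X$ and $S$. The score to be post-processed is $f^*=\E[Y\mid\mathbf X,S]$. We consider two settings.

\begin{description}[leftmargin=12pt,itemsep=2pt]
\item[Setting A (external score).] Here $\mathbf X=(Z,X_1,\dots,X_m)$ and $f^*=Z$. Given $(v,s)$, the score $Z\in[0,1]$ is independent of the responses. Its density $\phi_{v,s}(z)$ is positive and smooth in $(z,v)$.
\item[Setting B (test score).] Here $\mathbf X=(X_1,\dots,X_m)$ and $f^*=\Phi_S(\hp)$, for smooth functions $\Phi_s$ on $\R^{\cX}$. There is no variable $Z$, and it should be ignored wherever it appears below.
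\end{description}

\noindent In Setting A, a test is used to adjust a separate grade. In Setting B, the same test provides both the grade and the evidence about ability. The model is known to the designer of the predictor.

\subsection{Counterfactual fairness without exact abduction}

A \emph{predictor} sees $S$, $Z$ and an independent random seed $\omega$. It reads the responses in order until a stopping time $N\ge m$. It then returns a square-integrable function $\hY$ of $S$ and of the record $O=(\omega,Z,X_1,\dots,X_N)$. It has \emph{budget} $\varepsilon$ if
\[
\E_{v,s}[N-m]\le\varepsilon\qquad\text{for all }v,s .
\]
Budget $0$ means a test of fixed length. Let $\mu_{v,s}$ be the law of $\hY$ given $(V,S)=(v,s)$.

The counterfactual prediction $\hY_{S\leftarrow s'}$ is obtained by drawing $V$ from its posterior given $(O,S)$, setting the attribute to $s'$, and running the predictor on a fresh record. When the posterior is a point mass, this is the construction of \cite{GGVL}.

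\begin{definition}
A predictor is \emph{counterfactually fair} if, for all $s,s'$, the conditional laws of $\hY_{S\leftarrow s}$ and $\hY_{S\leftarrow s'}$ given $(O,S=s)$ coincide almost surely.
\end{definition}

\begin{proposition}\label{prop:equiv}
A predictor is CF if and only if $\mu_{v,1}=\dots=\mu_{v,K}$ for almost every $v$.
\end{proposition}

\noindent The definition only compares posterior averages of the laws $\mu_{v,s}$. Nevertheless, the proof in Appendix~\ref{app:equiv} needs no completeness or identifiability condition. It uses only the independence of $V$ and $S$.

We measure risk and unfairness by
\[
\cR(\hY)=\E(\hY-f^*)^2,\qquad
\cU(\hY)=\int_\cV\min_\mu\sum_sw_s\cW_2^2(\mu_{v,s},\mu)\,dv ,
\]
and we study
\[
\cR_m^*(\varepsilon)=\inf\{\cR(\hY):\ \hY\text{ is CF and has budget }\varepsilon\}.
\]
An oracle that observes $V$ has optimal fair risk $\cU(f^*)$, with ties broken at random if $f^*$ has atoms \cite{GGVL}. In Setting A it predicts $T_S(Z,V)$, where
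\begin{equation}\label{eq:T}
T_s(z,v)=\Big(\sum_{s'}w_{s'}F_{v,s'}^{-1}\Big)\circ F_{v,s}(z)
\end{equation}
and $F_{v,s}$ is the c.d.f.\ of $\phi_{v,s}$. The difference $\cR^*_m(\varepsilon)-\cU(f^*)$ is thus the cost of not observing $V$.

\section{Fair regression with a test of fixed length}

Let $\mathfrak M$ be the set of all admissible families $(p_{v,s},\phi_{v,s})$ in Setting A, or $(p_{v,s})$ in Setting B, with the $C^\infty$ topology. It is a Baire space. A subset is \emph{residual} if it contains a countable intersection of dense open sets. The next result is proved in Appendix~\ref{app:generic}.

\begin{theorem}\label{thm:generic}
In either setting, the following holds on a residual subset of $\mathfrak M$. For every $m$, every CF predictor with budget $0$ is independent of $(V,S)$, and
\[
\cR^*_m(0)\ \ge\ \cU(f^*)+\Var\big(\E[f^*\mid V]\big).
\]
\end{theorem}

\begin{proof}[Sketch of proof]
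An informative fair predictor provides a nonconstant function of $v$ that has a bounded unbiased estimator in two different groups. Once $m$ and a lower bound on its oscillation are fixed, the models that admit such a function form a closed set. We leave this set by making the model polynomial in $v$ and then slightly reparametrizing one group.
\end{proof}

\noindent In Setting B the lower bound is $\Var(f^*)-O(1/m)$, so a fair predictor does essentially no better than a constant. Inserting an estimate of $V$ in the oracle rule cannot avoid this, however accurate the estimate is. Section~\ref{sec:relaxed} gives an explicit example.

\section{Closed-form risk of the optimal fair regressor}

In Setting A, define
\begin{equation}\label{eq:GA}
\Gamma=\E\left[\frac{\nabla_vT_S(Z,V)^\top I_S(V)^{-1}\,\nabla_vT_S(Z,V)}{\partial_zT_S(Z,V)}\right].
\end{equation}
In Setting B, let $g_s(v)=\Phi_s(p_{v,s})$ and $\bar g=\sum_sw_sg_s$. Let $\sigma_s^2(v)$ be the variance of $\partial_x\Phi_s(p_{v,s})$ when the coordinate $x$ is drawn from $p_{v,s}$. This is the asymptotic variance of $\sqrt m\,(f^*-g_s(v))$. Set
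\[
\bar\sigma=\sum_sw_s\sigma_s,\qquad c_s=|\nabla\bar g|_s^2,\qquad a_s=\big(\sigma_s^2-|\nabla g_s|_s^2\big)^{1/2}.
\]
Thus $c_s/m$ is the Cram\'er--Rao bound for $\bar g(V)$ in group $s$, and $a_s^2/m$ is the part of the score's variance that carries no information about $V$. Define
\begin{equation}\label{eq:GB}
\Gamma=\int_\cV\Big\{\sum_sw_s|\nabla\bar g-\nabla g_s|_s^2
+\min_{t\ge\max_sc_s}\sum_sw_s\big(a_s-\sqrt{t-c_s}\big)^2
-\sum_sw_s(\sigma_s-\bar\sigma)^2\Big\}\,dv .
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $\varepsilon_m=o(m)$ and that $\varepsilon_m\ge m^{-k}$ for some fixed $k$. Then
\[
\cR_m^*(\varepsilon_m)=\cU(f^*)+\frac\Gamma m+o\Big(\frac1m\Big),
\]
where $\Gamma$ is given by \eqref{eq:GA} in Setting A and by \eqref{eq:GB} in Setting B.
\end{theorem}

\noindent The theorem follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} below.

\paragraph{Illustration.} In Setting B, the optimal prediction at ability $v$ is approximately $\mathcal N(\bar g(v),t^*(v)/m)$, where $t^*$ is the minimizer in \eqref{eq:GB}. If all $a_s$ are positive, $t^*$ is the unique root above $\max_sc_s$ of
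\begin{equation}\label{eq:root}
\sum_sw_s\frac{a_s}{\sqrt{t-c_s}}=1 .
\end{equation}
When all $c_s$ vanish, this gives $\sqrt{t^*}=\sum_sw_sa_s$, the Wasserstein barycenter rule for Gaussian laws. At the other extreme, let $d=1$ and let the score be an efficient estimate of $V$. Then $a_s=0$, $t^*=\max_s\sigma_s^2$, and
\[
\Gamma=\int_0^1\big(\max_s\sigma_s^2-\bar\sigma^2\big)\,dv .
\]
The oracle gives everyone the \emph{average} standard error. A fair predictor must give everyone the \emph{largest} one, however small the group in which it occurs. No such maximum appears in \eqref{eq:GA}, because the noise of an external score is wide enough to absorb differences in precision.

\subsection{Post-processing predictor}

We use a smooth and asymptotically efficient estimator $\hV=\psi_S(\hp)$, constructed in Lemma~\ref{lem:psi}.

\begin{algo}[Post-processing with a latent ability]\label{alg}\leavevmode
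\begin{enumerate}[leftmargin=18pt,itemsep=2pt]
\item \emph{Leading term.} In Setting A, start from $T_S(Z,\hV)$. In Setting B, start from
\[
\bar g(\hV)+\beta_S(\hV)\big(f^*-g_S(\hV)\big)+\xi/\sqrt m,\qquad \xi\sim\mathcal N\big(0,\kappa_S(\hV)^2\big),
\]
where $\beta_s$ and $\kappa_s$ are given in \eqref{eq:beta}. If all $a_s>0$, then $\beta_s\approx\sqrt{t^*-c_s}/a_s$ and $\kappa_s\approx0$.
\item \emph{Higher-order terms.} Perturb the map (Setting A) or the law of $\xi$ (Setting B) until the conditional densities $q_s(y\mid v)$ of the output agree across groups to a high order in $1/m$.
\item \emph{Exact correction.} With probability $1-\eta$, return this output. Otherwise use additional responses to sample exactly from the density
\[
\frac1{|\mathcal I|}+\frac{1-\eta}{\eta}\big(q_1(y\mid V)-q_S(y\mid V)\big),\qquad y\in\mathcal I .
\]
Here $\mathcal I$ is an interval that contains the outputs, and $\eta$ is set in Lemma~\ref{lem:correct}.
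\end{enumerate}
\end{algo}

\subsection{Upper bound on the risk}

\begin{theorem}\label{thm:upper}
Fix $k\ge1$ and $\delta>0$. Algorithm~\ref{alg} can be tuned so that, for all large $m$, it is CF, has budget $m^{-k}$, and has risk at most $\cU(f^*)+(\Gamma+\delta)/m$. Without Step 3 it has budget $0$, has unfairness at most $m^{-k}$, and satisfies the same risk bound.
\end{theorem}

\begin{proof}[Sketch of proof]
The conditional law of the output has an asymptotic expansion whose leading term is the same in all groups. Each later coefficient is a smooth function of $v$. Subtracting its value at $\hV$ pushes the error to the next order. The density in Step 3 depends on the unknown $V$, but a Bernoulli factory samples it with a bounded expected number of responses. After Step 3, every group has density $(1-\eta)q_1+\eta/|\mathcal I|$. The full proof is in Appendix~\ref{app:upper}.
\end{proof}

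\subsection{Matching lower bound}

\begin{theorem}\label{thm:lower}
Let $\hY_m$ be any predictors with budget $o(m)$ and $\cU(\hY_m)=o(m^{-2})$. Then
\[
\liminf_{m\to\infty}\ m\big(\cR(\hY_m)-\cU(f^*)\big)\ \ge\ \Gamma .
\]
\end{theorem}

\begin{proof}[Sketch of proof]
Fairness cancels the part of the risk that is linear in the prediction error. Since the predictor does not see $V$, an integration by parts in $v$ determines the covariance of its error with the gradient of the log-likelihood. This gives \eqref{eq:GA}. In Setting B the error must also have the same second moment in all groups, and Lagrange multipliers for this constraint lead to \eqref{eq:root}. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

\section{Relaxed fairness and smaller budgets}\label{sec:relaxed}

One may prefer to keep the length of the test fixed and accept a little unfairness. Theorems~\ref{thm:upper} and~\ref{thm:lower} immediately give the optimal risk for this problem too.

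\begin{corollary}\label{cor:relaxed}
Let $m^{-k}\le u_m=o(m^{-2})$ for some fixed $k$. The infimum of $\cR(\hY)$ over predictors with budget $0$ and $\cU(\hY)\le u_m$ is $\cU(f^*)+\Gamma/m+o(1/m)$.
\end{corollary}

We now locate the transition between Theorems~\ref{thm:generic} and~\ref{thm:main} in the \emph{Rasch model}. Here $d=1$. A response consists of an item $j$, drawn uniformly from a finite bank, and an answer that is correct with probability $e^v/(e^v+e^{b_{j,s}})$. We suppose that the sets of difficulties $\{b_{j,1}\}_j$ and $\{b_{j,2}\}_j$ are disjoint. This holds, for example, if they differ by any sufficiently small nonzero shift. The next result is proved in Appendix~\ref{app:rasch}.

\begin{theorem}\label{thm:rasch}
Consider this Rasch model in Setting B, with real analytic functions $\Phi_s$, such as the fraction of correct answers. Every CF predictor with budget $0$ is independent of $(V,S)$. Moreover, there are constants $0<c<C$ such that
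\[
\cR_m^*(e^{-Cm})\ge\cU(f^*)+\Var\big(\bar g(V)\big)-o(1),
\qquad
\cR_m^*(e^{-cm})\le\cU(f^*)+O(1/m).
\]
\end{theorem}

\section{Discussion}

The barycentric risk remains the right benchmark when the ability is measured with noise, provided that one allows either a vanishing amount of additional testing or a vanishing amount of unfairness. With neither, it is generically out of reach.

Our results have three limitations. First, they describe the population problem. Exactness is relative to a known model, and we do not analyze the estimation of that model from data. Second, the constant $\Gamma$ is asymptotic in $m$, for smooth models with finitely many possible responses. Third, the rare students selected in Step 3 receive an inaccurate prediction, and their number of additional responses is heavy-tailed. The fixed-length predictor of Corollary~\ref{cor:relaxed} avoids this step and has the same risk to order $1/m$.

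\appendix

\section{Useful background}

All lemmas are proved in Appendix~\ref{app:lemmas}. Constants may depend on the model and on fixed tuning parameters, but not on $m$, $v$ or $y$.

\subsection{Facts about the Wasserstein distance}

On the line, $\cW_2$ is the $L^2(0,1)$ distance between quantile functions. The barycenter is obtained by averaging quantile functions. We use three consequences.

First, clipping $\hY$ to an interval that contains the range of $f^*$ preserves CF and the budget, and increases neither $\cR$ nor $\cU$. In risk bounds we therefore take $\hY$ in a fixed compact interval, which is $[0,1]$ in Setting A.

Second, if the functions $k_s(y,v)$ are $C$-Lipschitz in $y$ and $\sum_sw_sk_s=0$, then
\begin{equation}\label{eq:lip}
|\E\,k_S(\hY,V)|\le C\,\cU(\hY)^{1/2}.
\end{equation}
Indeed, let $\mu_v$ be the barycenter of the $\mu_{v,s}$. Then $\sum_sw_s\int k_s\,d\mu_{v,s}=\sum_sw_s\int k_s\,d(\mu_{v,s}-\mu_v)$, whose absolute value is at most $C\sum_sw_s\cW_2(\mu_{v,s},\mu_v)$. Now apply Jensen's inequality.

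Third, every CF predictor satisfies
\begin{equation}\label{eq:basic}
\cR(\hY)\ge\cU(f^*)+\E\big(\E[\hY\mid V]-\E[f^*\mid V]\big)^2 .
\end{equation}
To see this, let $Q_{v,s}$ be the conditional quantile function of $f^*$, let $\bar Q_v=\sum_sw_sQ_{v,s}$, and let $Q_v$ be the common conditional quantile function of $\hY$. The risk at $v$ is at least
\[
\sum_sw_s\|Q_{v,s}-Q_v\|_2^2=\sum_sw_s\|Q_{v,s}-\bar Q_v\|_2^2+\|\bar Q_v-Q_v\|_2^2 ,
\]
and the last term is at least the squared difference of the means.

\subsection{An efficient estimator of the ability}

Set
\[
\Delta=\sqrt m\,(\hp-p_{V,S}),\qquad
L=\frac1{\sqrt m}\sum_{i\le m}\nabla_v\log p_{V,S}(X_i)=\sum_x\Delta_x\nabla_v\log p_{V,S}(x).
\]
Given $(V,S)$, each moment of $\Delta$ is bounded uniformly in $m$, and $L$ is centered with covariance $I_S(V)$.

\begin{lemma}\label{lem:psi}
There are smooth maps $\psi_s:\R^\cX\to\R^d$ such that $\psi_s(p_{v,s})=v$ for all $v\in\cV$, and such that $\hV=\psi_S(\hp)$ satisfies
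\[
\sqrt m\,(\hV-V)=I_S(V)^{-1}L+O\big(|\Delta|^2/\sqrt m\big).
\]
\end{lemma}

\noindent The estimate $\hV$ stays in a compact set but may leave $\cV$. Smooth functions of $v$ that are evaluated at $\hV$ are first extended smoothly to $\R^d$. Positive functions are extended through their logarithm. We extend $\phi_{v,s}$ in this way and renormalize it, so that \eqref{eq:T} defines an increasing diffeomorphism $T_s(\cdot,v)$ of $[0,1]$ for every $v\in\R^d$. Its inverse is denoted by $G_s(\cdot,v)$.

\subsection{Two risk identities}

\begin{lemma}\label{lem:riskA}
In Setting A there are smooth functions $H_s(y,z,v)=(y-T_s(z,v))\,\varrho_s(y,z,v)$ on $[0,1]^2\times\cV$, with $\varrho_s>0$ and $\varrho_s(T_s(z,v),z,v)=\partial_zT_s(z,v)^{-1/2}$, such that
\[
\cR(\hY)=\cU(f^*)+\E\,H_S(\hY,Z,V)^2+O\big(\cU(\hY)^{1/2}\big).
\]
\end{lemma}

In Setting B, put
\[
D=\sqrt m\,(\hY-\bar g(V)),\qquad W=\nabla\Phi_S(p_{V,S})\cdot\Delta,\qquad W^\perp=W-\nabla g_S^\top I_S^{-1}L .
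\]
The chain rule gives $\E_{v,s}[WL]=\nabla g_s(v)$. Hence $\E_{v,s}[W^\perp L]=0$ and $\E_{v,s}(W^\perp)^2=a_s^2(v)$. In particular, $a_s$ is well defined.

\begin{lemma}\label{lem:riskB}
In Setting B there is a random variable $r_m$ with $\|r_m\|_{L^2}=O(m^{-1/2})$ such that, whenever $\cU(\hY)=o(m^{-2})$,
\[
m\big(\cR(\hY)-\cU(f^*)\big)=\E(D-W+r_m)^2-\int_\cV\sum_sw_s(\sigma_s-\bar\sigma)^2\,dv+o(1).
\]
\end{lemma}

\noindent We also write $\Psi(v,t)=\sum_sw_s\big(a_s(v)-\sqrt{t-c_s(v)}\big)^2$ for $t\ge\max_sc_s(v)$.

\section{Proof of Proposition~\ref{prop:equiv}}\label{app:equiv}

Fix $y\in\R$ and let $H_s(v)=\mu_{v,s}((-\infty,y])$. By construction,
\[
\PP(\hY_{S\leftarrow s'}\le y\mid O,S=s)=\E[H_{s'}(V)\mid O,S=s].
\]
Conditional parity therefore implies CF.

Conversely, CF gives $\E[H_s(V)-H_{s'}(V)\mid O,S=s]=0$. Multiply by $\mathbf 1\{\hY\le y\}$, which is a function of $(O,S)$, and take the expectation given $S=s$. Since $V$ is independent of $S$, we obtain
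\[
\int_\cV H_s\,(H_s-H_{s'})\,dv=0 .
\]
Exchange $s$ and $s'$ and add the two identities. This yields $\int(H_s-H_{s'})^2\,dv=0$. Letting $y$ range over the rationals completes the proof. \qed

\section{Proof of the theorems}

\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

On the cube, injectivity of $v\mapsto p_{v,s}$ together with invertibility of $I_s$ is equivalent to a bound $|p_{v,s}-p_{v',s}|\ge c|v-v'|$ with $c>0$. Such a bound survives small $C^1$ perturbations. Thus $\mathfrak M$ is an open subset of a closed affine subspace of a Fr\'echet space, and is a Baire space.

For measurable $h_1,h_2:[0,1]\times\cX^m\to[0,1]$, write $H_s(v)=\E_{v,s}h_s(Z,X_1,\dots,X_m)$. Let $\mathfrak B_{m,j}$ be the set of models for which some pair $h_1,h_2$ gives
\[
H_1=H_2\ \text{ on }\cV,\qquad \max H_1-\min H_1\ge1/j .
\]
Suppose that a CF predictor with budget $0$ is not independent of $(V,S)$. Take $h_s=\PP(\hY\le y\mid\mathbf X,S=s)$ for a suitable $y$. Proposition~\ref{prop:equiv} and the continuity of $H_s$ show that the model belongs to some $\mathfrak B_{m,j}$. It suffices to prove that each of these sets is closed and has empty interior.

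\paragraph{The set is closed.} Consider a convergent sequence of models in $\mathfrak B_{m,j}$. Along a subsequence, the associated functions $h_1,h_2$ converge weak-$*$ in $L^\infty$, and their limits take values in $[0,1]$. The functions $H_1,H_2$ then converge pointwise to those of the limit. They are uniformly Lipschitz, so they converge uniformly. Both conditions pass to the limit.

\paragraph{The interior is empty.} Start from any model, and replace it by a Bernstein polynomial approximation in $v$. These approximations preserve positivity and total mass, and they converge in $C^\infty$. So we may assume that the model is polynomial in $v$.

Choose smooth functions $\chi_1,\dots,\chi_d$ with disjoint compact supports in the interior of $\cV$, each equal to $1$ on some open set. Let
\[
\tau(v)=v+\delta\sum_i\chi_i(v)e_i ,
\]
where $(e_i)$ is the standard basis. For small $\delta>0$, the map $\tau$ sends $\cV$ into itself. In group $2$ only, replace $v$ by $\tau(v)$. This is an arbitrarily small perturbation of the model.

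In the new model, $H_1=P_1$ and $H_2=P_2\circ\tau$ for some polynomials $P_1,P_2$. Suppose $H_1=H_2$. Since $\tau$ is the identity on an open set, $P_1=P_2$. Since $\tau(v)=v+\delta e_i$ on another open set, $P_1(v+\delta e_i)=P_1(v)$ identically. A polynomial that is periodic in each coordinate is constant. Hence the new model is not in $\mathfrak B_{m,j}$.

The risk bound follows from \eqref{eq:basic}, because $\E[\hY\mid V]$ is constant. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The first two lemmas implement Step 3.

\begin{lemma}\label{lem:coin}
There are $c_0,C_0>0$ with the following property. For every $s$ and every $f$ with $\|f\|_{C^4(\cV)}\le c_0$, there is a procedure that reads responses from $p_{v,s}$ and returns heads with probability exactly $\frac12+f(v)$, for all $v\in\cV$. It reads at most $C_0$ responses on average, and it depends measurably on $f$.
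\end{lemma}

\begin{lemma}\label{lem:correct}
Let $J>9$. Suppose that predictors with budget $0$ take values in a fixed compact interval $\mathcal I$ and have conditional densities satisfying
\begin{equation}\label{eq:close}
\sup_{y,v,s}|q_s(y\mid v)-q_1(y\mid v)|=O(m^{-J}),\qquad
\sup_{y,s}\|q_s(y\mid\cdot)\|_{C^8}=O(m^9).
\end{equation}
Then, for large $m$, Step 3 can be carried out with $\eta=O(m^{(9-J)/2})$. The resulting predictor is CF and has budget $O(\eta)$.
\end{lemma}

\noindent Step 3 changes the risk by $O(\eta)$. Moreover, \eqref{eq:close} implies $\cU(\hY)=O(m^{-J})$, because $\cW_2^2$ is at most $|\mathcal I|^2$ times the total variation distance. It therefore suffices to construct, for arbitrarily large $J$, predictors with budget $0$ that satisfy \eqref{eq:close} and
\[
\limsup_m\ m\big(\cR(\hY)-\cU(f^*)\big)<\Gamma+\delta .
\]
For the second bound in \eqref{eq:close} we will use the following consequence of Leibniz's rule:
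\begin{equation}\label{eq:leibniz}
\Big|\partial_v^\alpha\prod_{i\le m}p_{v,s}(x_i)\Big|\le Cm^{8}\prod_{i\le m}p_{v,s}(x_i),\qquad|\alpha|\le8 .
\end{equation}

\subsubsection*{Setting A}

\paragraph{Matching the laws.} Fix $s$. We will choose smooth functions $G^1,\dots,G^{J-1}$ on $[0,1]\times\R^d$ that vanish at $y\in\{0,1\}$, and set
\[
G^{(m)}=G_s+\sum_{1\le j<J}m^{-j}G^j .
\]
For large $m$, the map $G^{(m)}(\cdot,\hV)$ is an increasing diffeomorphism of $[0,1]$. Define $\hY$ by $G^{(m)}(\hY,\hV)=Z$. Since $Z$ and $\hp$ are conditionally independent,
\begin{equation}\label{eq:cdf}
\PP_{v,s}(\hY\le y)=\E_{v,s}\,F_{v,s}\big(G^{(m)}(y,\psi_s(\hp))\big).
\end{equation}
Expand the integrand in $(1/m,\ \hp-p_{v,s})$ up to total degree $2J-1$. The remainder has expectation $O(m^{-J})$. Every central moment of $\hp$ of positive order is a polynomial in $1/m$ without constant term, with coefficients smooth in $v$. Hence \eqref{eq:cdf} equals
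\[
F_{v,s}(G_s(y,v))+\sum_{1\le j<J}m^{-j}\Big[\phi_{v,s}(G_s(y,v))\,G^j(y,v)+C_j(y,v)\Big]+O(m^{-J}),
\]
where $C_j$ is smooth and depends only on $G^1,\dots,G^{j-1}$. The same argument applies to the $y$-derivative of the integrand, so the expansion can be differentiated once in $y$.

We choose the $G^j$ by induction. Suppose that $G^1,\dots,G^{j-1}$ vanish at the endpoints, and temporarily set the later ones to zero. Then \eqref{eq:cdf} is exactly $0$ at $y=0$ and exactly $1$ at $y=1$, so $C_j$ vanishes there. On $[0,1]\times\cV$, put
\[
G^j=-C_j/\phi_{v,s}(G_s).
\]
Extend $G^j$ smoothly in $v$, and subtract the affine function of $y$ that interpolates its endpoint values. This leaves $G^j$ unchanged for $v\in\cV$ and completes the induction.

The leading term $F_{v,s}(G_s(y,v))$ is the c.d.f.\ of the barycenter, which does not depend on $s$. This proves the first bound in \eqref{eq:close}. The second follows by differentiating \eqref{eq:cdf} and using \eqref{eq:leibniz}.

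\paragraph{Risk.} We have $\hY=T_S(Z,\hV)+O(1/m)$. By Lemma~\ref{lem:psi},
\[
\sqrt m\,H_S(\hY,Z,V)-\frac{\nabla_vT_S(Z,V)^\top I_S(V)^{-1}L}{\partial_zT_S(Z,V)^{1/2}}\longrightarrow0\quad\text{in }L^2 .
\]
The second term has second moment $\Gamma$. Lemma~\ref{lem:riskA} gives $m(\cR(\hY)-\cU(f^*))\to\Gamma$.

\subsubsection*{Setting B}

\paragraph{Choice of the coefficients.} Up to a term that does not depend on $t$, we have $\Psi=t-2\sum_sw_sa_s\sqrt{t-c_s}$. This function of $t$ is either strictly convex or strictly increasing. Its minimizer $t^*(v)$ is therefore unique, and it is at most $\max_sc_s+\max_sa_s^2$. It follows that $t^*$ is continuous. Choose a smooth function $t>t^*$ that is uniformly close to $t^*$, and a small $\gamma>0$. Set
\begin{equation}\label{eq:beta}
\beta_s=\sqrt{\frac{t-c_s}{a_s^2+\gamma}},\qquad\kappa_s=\sqrt\gamma\,\beta_s .
\end{equation}
These functions are smooth and positive, and
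\begin{equation}\label{eq:var}
c_s+\beta_s^2a_s^2+\kappa_s^2=t\qquad\text{for every }s .
\end{equation}

\paragraph{Matching the laws.} Fix $s$. For $u\in\R^\cX$, write
\[
h(u)=\bar g(\psi_s(u))+\beta_s(\psi_s(u))\big(\Phi_s(u)-g_s(\psi_s(u))\big),\qquad\kappa(u)=\kappa_s(\psi_s(u)).
\]
On the simplex, $\kappa$ is bounded below by some $\kappa_0>0$. We have $h(p_{v,s})=\bar g(v)$ and, by Lemma~\ref{lem:psi},
\begin{equation}\label{eq:lin}
\nabla h(p_{v,s})\cdot\Delta=\nabla\bar g^\top I_s^{-1}L+\beta_sW^\perp .
\end{equation}
The variance of \eqref{eq:lin} is $c_s+\beta_s^2a_s^2$.

A \emph{symbol} is a polynomial in a variable $r$ whose coefficients are smooth real functions, either of $u$ or of $v$. For a symbol $P(u,r)$, define
\[
\mathcal E_mP(v,\theta)=\E_{v,s}\Big[P(\hp,i\theta)\exp\Big\{i\theta\sqrt m\,\big(h(\hp)-\bar g(v)\big)-\tfrac12\kappa(\hp)^2\theta^2\Big\}\Big].
\]

\begin{lemma}\label{lem:expand}
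For every symbol $P$ there are symbols $P_j(v,r)$, $j\ge0$, with $P_0(v,r)=P(p_{v,s},r)$, such that for every $n$, uniformly in $v\in\cV$ and $|\theta|\le\log m$,
\[
\mathcal E_mP(v,\theta)=e^{-t(v)\theta^2/2}\sum_{j<n}m^{-j/2}P_j(v,i\theta)+O\big(m^{-n/2}\log^Cm\big).
\]
\end{lemma}

We construct symbols $P^1,P^2,\dots$ that vanish at $r=0$. Given $P^1,\dots,P^{j-1}$, let $e^{-t\theta^2/2}Q_j(v,i\theta)$ be the coefficient of $m^{-j/2}$ in the expansion of $\mathcal E_m\big(1+\sum_{1\le l<j}m^{-l/2}P^l\big)$. At $\theta=0$ this expectation is exactly $1$, so $Q_j(v,0)=0$. Put $P^j(u,r)=-Q_j(\psi_s(u),r)$. Adding $m^{-j/2}P^j$ cancels the coefficient of $m^{-j/2}$ and does not affect the earlier ones. Thus $P^{(m)}=1+\sum_{1\le j<n}m^{-j/2}P^j$ satisfies
\begin{equation}\label{eq:cf}
\mathcal E_mP^{(m)}(v,\theta)=e^{-t(v)\theta^2/2}+O\big(m^{-n/2}\log^Cm\big),\qquad|\theta|\le\log m .
\end{equation}
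For all $\theta$, the left side is bounded in modulus by $C(1+|\theta|)^Ce^{-\kappa_0^2\theta^2/2}$.

Let $\varphi_\kappa$ be the density of $\mathcal N(0,\kappa^2)$. The function
\[
\pi(\xi\mid u)=P^{(m)}(u,-\partial_\xi)\varphi_{\kappa(u)}(\xi)=\varphi_{\kappa(u)}(\xi)\Big[1+O\big(m^{-1/2}(1+|\xi|)^C\big)\Big]
\]
is real and has integral $1$. Suppose for a moment that $\xi$ has the signed density $\pi(\cdot\mid\hp)$, and put
\[
\hY=h(\hp)+\xi/\sqrt m .
\]
Then $D=\sqrt m(\hY-\bar g(v))$ has a signed density with Fourier transform $\mathcal E_mP^{(m)}$. By \eqref{eq:cf} and Fourier inversion, this density is uniformly within $O(m^{-n/2}\log^Cm)$ of the density of $\mathcal N(0,t(v))$.

For large $m$, the function $\pi(\cdot\mid u)$ is positive on $|\xi|\le\log m$. Restrict it to this interval and renormalize. This changes it, uniformly, by less than any power of $1/m$. We draw $\xi$ from the resulting probability density. Then $\hY$ takes values in a fixed compact interval, and $q_s(\cdot\mid v)$ is uniformly within $O(m^{(1-n)/2}\log^Cm)$ of the density of $\mathcal N(\bar g(v),t(v)/m)$, which does not depend on $s$. Taking $n=2J+2$ gives the first bound in \eqref{eq:close}. Given the responses, $\hY$ has a density that is $O(\sqrt m)$ and does not depend on $v$, so \eqref{eq:leibniz} gives the second.

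\paragraph{Risk.} Uniformly in $\hp$, we have $\E[\xi\mid\hp]\to0$ and $\E[\xi^2\mid\hp]-\kappa(\hp)^2\to0$. By \eqref{eq:lin},
\[
D-W=(\nabla\bar g-\nabla g_S)^\top I_S^{-1}L+(\beta_S-1)W^\perp+\xi+o_{L^2}(1).
\]
Therefore
\[
\E(D-W)^2\longrightarrow\int_\cV\sum_sw_s\Big[|\nabla\bar g-\nabla g_s|_s^2+(\beta_s-1)^2a_s^2+\kappa_s^2\Big]dv .
\]
By \eqref{eq:var}, the last two terms in the bracket sum to $t-c_s-2\beta_sa_s^2+a_s^2$. As $\gamma\to0$, this converges uniformly to $(a_s-\sqrt{t-c_s})^2$. Take $t$ close to $t^*$ and $\gamma$ small, and apply Lemma~\ref{lem:riskB}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The next lemma is where we use that the predictor does not observe $V$.

\begin{lemma}\label{lem:info}
Let the predictors $\hY=\hY_m$ have budget $o(m)$ and take values in a fixed compact interval. Let $H(y,z,v)$ be smooth, and suppose that $\sqrt m\,H(\hY,Z,V)$ is bounded in $L^2$ given $S=s$. Then, for every continuous $b=b(z,v)\in\R^d$,
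\[
\E_s\Big[\sqrt m\,H(\hY,Z,V)\;b\cdot L+b\cdot\nabla_vH(\hY,Z,V)\Big]\longrightarrow0 .
\]
\end{lemma}

\noindent Pass to a subsequence that attains the lower limit in the theorem. We may assume that $m(\cR(\hY)-\cU(f^*))$ is bounded above along it.

\paragraph{Setting A.} Let $\widetilde D=\sqrt m\,H_S(\hY,Z,V)$. By Lemma~\ref{lem:riskA},
\[
m\big(\cR(\hY)-\cU(f^*)\big)=\E\widetilde D^2+o(1).
\]
Thus $\widetilde D$ is bounded in $L^2$, and $\hY-T_S(Z,V)\to0$ in $L^2$. Put $\ell_s=\nabla_vT_s/\sqrt{\partial_zT_s}$. The form of $H_s$ gives
\[
\nabla_vH_s(y,z,v)=-\ell_s(z,v)+O\big(|y-T_s(z,v)|\big).
\]
Apply Lemma~\ref{lem:info} with $b=I_s^{-1}\ell_s$. We obtain $\E_s[\widetilde D\,b\cdot L]\to\E_s|\ell_s|_s^2$, while $\E_s(b\cdot L)^2=\E_s|\ell_s|_s^2$. Hence
\[
\E_s\widetilde D^2\ \ge\ 2\E_s[\widetilde D\,b\cdot L]-\E_s(b\cdot L)^2\ \longrightarrow\ \E_s|\ell_s|_s^2 .
\]
Averaging over $s$ gives \eqref{eq:GA}.

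\paragraph{Setting B.} By Lemma~\ref{lem:riskB}, $D$ is bounded in $L^2$. Put $D^\perp=D-\nabla\bar g^\top I_S^{-1}L$. Lemma~\ref{lem:info} with $H=y-\bar g(v)$ gives
\begin{equation}\label{eq:orth}
\E_s\big[D^\perp\,b(V)\cdot L\big]\longrightarrow0\qquad\text{for every continuous }b .
\end{equation}
Since $W^\perp$ is conditionally uncorrelated with $L$,
\begin{equation}\label{eq:pyth}
\E(D-W)^2=\int_\cV\sum_sw_s|\nabla\bar g-\nabla g_s|_s^2\,dv+\E(D^\perp-W^\perp)^2+o(1).
\end{equation}

We now use fairness. The functions $d_s(v)=(\E_{v,s}D^2)^{1/2}$ are bounded in $L^2(\cV)$, and they satisfy $|d_s(v)-d_{s'}(v)|\le\sqrt m\,\cW_2(\mu_{v,s},\mu_{v,s'})$. Thus $d_s-d_{s'}\to0$ in $L^2(\cV)$, and $d_s^2-d_{s'}^2\to0$ in $L^1(\cV)$. Let $\lambda_s(v)>0$ be continuous functions with $\sum_sw_s\lambda_s=1$. Then $\E[(\lambda_S-1)D^2]\to0$. By \eqref{eq:orth}, this reads
\[
\E\big[(\lambda_S-1)\big((D^\perp)^2+c_S\big)\big]\longrightarrow0 .
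\]
Add this quantity to $\E(D^\perp-W^\perp)^2$, and use $\lambda x^2-2xy\ge-y^2/\lambda$. We get
\begin{equation}\label{eq:dual}
\liminf_m\E(D^\perp-W^\perp)^2\ \ge\ \int_\cV\sum_sw_s\Big[a_s^2-c_s+\lambda_sc_s-\frac{a_s^2}{\lambda_s}\Big]dv .
\end{equation}

To choose the multipliers, fix $\gamma\in(0,1)$ and let $\tilde a_s=a_s+\gamma$. The equation $\sum_sw_s\tilde a_s/\sqrt{t-c_s}=1$ has a unique root $t(v)>\max_sc_s(v)$. This root is continuous in $v$ and bounded uniformly in $\gamma$. Take $\lambda_s=\tilde a_s/\sqrt{t-c_s}$. Then
\[
\lambda_sc_s-\frac{a_s^2}{\lambda_s}\ \ge\ \lambda_sc_s-\frac{\tilde a_s^2}{\lambda_s}=\lambda_st-2\tilde a_s\sqrt{t-c_s}.
\]
The integrand in \eqref{eq:dual} is therefore at least $\Psi(v,t(v))-C\gamma$, which is at least $\Psi(v,t^*(v))-C\gamma$. Let $\gamma\to0$, and combine with \eqref{eq:pyth} and Lemma~\ref{lem:riskB}. \qed

\subsection{Proof of Theorem~\ref{thm:rasch}}\label{app:rasch}

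\paragraph{Lower bound.} Let $\hY$ be CF with budget $\varepsilon\le1$, and let $\chi:\R\to[0,1]$ be measurable. For almost every $v$, the quantity $H(v)=\E_{v,s}\chi(\hY)$ does not depend on $s$. Put $H_s(v)=\E_{v,s}[\chi(\hY)\mathbf 1\{N=m\}]$. Since $\PP_{v,s}(N>m)\le\varepsilon$, we have $0\le H-H_s\le\varepsilon$ almost everywhere. By continuity, $|H_1-H_2|\le\varepsilon$ on $[0,1]$.

The function $H_s$ is a combination of the products $\prod_{i\le m}p_{v,s}(x_i)$ with coefficients in $[0,1]$. We view it as a function of $u=e^v$. It is rational, finite at infinity, and has its poles among the points $-e^{b_{j,s}}$. No such point belongs to both group $1$ and group $2$.

Choose $\rho>0$ so that the closed discs of radius $2\rho$ around the distinct points $-e^{b_{j,1}}$ and $-e^{b_{j,2}}$ are disjoint and avoid $[1,e]$. Let $\Omega$ be the Riemann sphere minus the segment $[1,e]$ and the closed discs of radius $\rho$. The continuations of the functions $p_{v,s}(x)$ are bounded on $\Omega$. Hence $|H_1-H_2|\le C_1^m$ on $\Omega$, for some $C_1\ge1$.

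The two-constants theorem \cite{ransford} bounds $|H_1-H_2|$ at a point of $\Omega$ by $\varepsilon^{\mathsf h}(C_1^m)^{1-\mathsf h}$, where $\mathsf h$ is the harmonic measure of the segment seen from that point. On the circles of radius $2\rho$ we have $\mathsf h\ge\vartheta$, for some $\vartheta>0$ that depends only on the difficulties. So $|H_1-H_2|\le C_1^m\varepsilon^\vartheta$ on these circles.

Let $\mathcal C$ be the union of the positively oriented circles of group $1$. Since $H_2$ is holomorphic inside them, Cauchy's formula gives, for $u\in[1,e]$,
\[
H_1(u)-H_1(\infty)=-\frac1{2\pi i}\oint_{\mathcal C}\frac{H_1(\zeta)-H_2(\zeta)}{\zeta-u}\,d\zeta .
\]
Thus $H$ is almost everywhere within $C_2^m\varepsilon^\vartheta$ of a constant.

For $\varepsilon=0$, since $\chi$ is arbitrary, $\hY$ is independent of $(V,S)$. For $\varepsilon=e^{-Cm}$ with $C$ large, clip $\hY$ and take $\chi$ affine and nonconstant on its range. Then $\E[\hY\mid V]$ is within $o(1)$ of a constant, uniformly over the predictors. Since $\E[f^*\mid V]\to\bar g(V)$ uniformly, \eqref{eq:basic} gives the first inequality.

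\paragraph{Upper bound.} We use the following result \cite[Theorem~2 and Proposition~21]{NP}. Let $f$ be real analytic on a closed subinterval of $(0,1)$, with values in $(0,1)$. Then a coin of bias $f(p)$ can be simulated from tosses of a coin of bias $p$, and the number of tosses has exponential tails, uniformly on that interval.

In each group, the probability of a correct answer is an analytic function of $v$ with positive derivative. Fix $M>\sup|\bar g|$. In each group we can therefore simulate a variable in $\{-M,M\}$ with mean $\bar g(v)$. This uses $N_1$ responses, where $\E_{v,s}e^{\lambda N_1}\le C_3$ for some constants $\lambda,C_3>0$.

Let $\hY$ be the average of $\lfloor\delta m\rfloor$ independent simulations, and let $N$ be the larger of $m$ and the total number of responses used. This predictor is CF, and
\[
\E_{v,s}[N-m]\le\lambda^{-1}e^{-\lambda m}C_3^{\delta m}\le e^{-cm}
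\]
for small $\delta,c>0$ and large $m$. Finally $\E D^2=O(1)$, so Lemma~\ref{lem:riskB} gives $\cR(\hY)=\cU(f^*)+O(1/m)$. \qed

\subsection{Proof of auxiliary lemmas}\label{app:lemmas}

\subsubsection*{Proof of Lemma~\ref{lem:psi}}

Drop the index $s$, and extend $v\mapsto p_v$ smoothly to $\R^d$. Its differential has rank $d$ at each $v_0\in\cV$. The inverse function theorem provides a smooth map, defined near $p_{v_0}$, that sends $p_v$ to $v$ for $v$ near $v_0$. By injectivity and compactness, after its domain is shrunk, it does so for every $v\in\cV$ such that $p_v$ lies in the domain. A partition of unity glues these maps into a smooth $\psi^0:\R^\cX\to\R^d$ with $\psi^0(p_v)=v$ on $\cV$.

Let $A(v)$ be the matrix with columns $I(v)^{-1}\nabla\log p_v(x)$, $x\in\cX$, extended smoothly outside $\cV$. On $\cV$ we have $A(v)\,\partial_vp_v=\mathrm{Id}$. Define the one-step estimator
\[
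\psi(u)=\psi^0(u)+A(\psi^0(u))\big(u-p_{\psi^0(u)}\big).
\]
Then $\psi(p_v)=v$. The differential of $\psi$ at $p_v$ is $\partial\psi^0+A(\mathrm{Id}-\partial_vp_v\,\partial\psi^0)=A(v)$. Since $A(V)\Delta=I^{-1}L$, Taylor's formula gives the claim. \qed

\subsubsection*{Proof of Lemma~\ref{lem:riskA}}

Let $\bar Q_v=\sum_sw_sF_{v,s}^{-1}$. Then $G_s(\cdot,v)=F_{v,s}^{-1}\circ\bar Q_v^{-1}$, so $\sum_sw_sG_s(y,v)=y$. The functions
\[
k_s(y,v)=y^2-2\int_0^yG_s(r,v)\,dr
\]
are therefore $2$-Lipschitz in $y\in[0,1]$ and satisfy $\sum_sw_sk_s=0$. With $T=T_s(z,v)$, direct expansion gives
\begin{equation}\label{eq:breg}
(y-z)^2=(T-z)^2+k_s(y,v)-k_s(T,v)+2\int_T^y\big(G_s(r,v)-z\big)\,dr .
\end{equation}
Since $G_s(T,v)=z$, the last term equals $(y-T)^2\varrho_s^2$, where
\[
\varrho_s(y,z,v)^2=2\int_0^1(1-r)\,\partial_yG_s\big(T+r(y-T),v\big)\,dr .
\]
This function is smooth and positive, and it equals $1/\partial_zT_s$ at $y=T$. Now take expectations in \eqref{eq:breg} at $(\hY,Z,V,S)$. Given $(v,s)$, the variable $T_s(Z,v)$ has the barycentric law and is monotonically coupled with $Z$. Hence $\E(T-Z)^2=\cU(f^*)$ and $\E k_S(T,V)=0$. Apply \eqref{eq:lip} to $\E k_S(\hY,V)$. \qed

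\subsubsection*{Proof of Lemma~\ref{lem:riskB}}

Let $g_{s,m}(v)=\E_{v,s}f^*$, $\bar g_m=\sum_sw_sg_{s,m}$ and $\mathcal M_m=\E(\bar g_m(V)-g_{S,m}(V))^2$. Expanding the square gives
\[
\cR(\hY)=\mathcal M_m+\E\big[(\hY-\bar g_m)-(f^*-g_{S,m})\big]^2+2\,\E\big[(\bar g_m-g_{S,m})\hY\big].
\]
By \eqref{eq:lip}, the last term is $o(1/m)$. By Taylor's formula, $g_{s,m}=g_s+O(1/m)$ and $\sqrt m(f^*-g_S)=W+O(|\Delta|^2/\sqrt m)$. So the middle term is $m^{-1}\E(D-W+r_m)^2$, with $\|r_m\|_{L^2}=O(m^{-1/2})$.

Next, let $\widetilde Q_{v,s}$ be the quantile function of $\sqrt m(f^*-g_{s,m}(v))$ given $(v,s)$. It has integral zero, so
\[
m\big(\cU(f^*)-\mathcal M_m\big)=\int_\cV\sum_sw_s\Big\|\widetilde Q_{v,s}-\sum_{s'}w_{s'}\widetilde Q_{v,s'}\Big\|_2^2\,dv .
\]
The central limit theorem holds here with convergence of second moments. Thus $\widetilde Q_{v,s}$ converges in $L^2(0,1)$ to $\sigma_s(v)$ times the standard normal quantile function. By bounded convergence, the right side tends to $\int\sum_sw_s(\sigma_s-\bar\sigma)^2\,dv$. \qed

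\subsubsection*{Proof of Lemma~\ref{lem:coin}}

Let $\mathsf B_n$ be the tensor Bernstein operator on $[0,1]^\cX$. That is, $\mathsf B_ng(u)=\E g(\widehat u)$, where the variables $n\widehat u_x\sim\mathrm{Bin}(n,u_x)$ are independent. For $|\alpha|\le4\le n$, the usual formula for the derivatives of Bernstein polynomials reads
\[
\partial^\alpha\mathsf B_ng(u)=\Big(\prod_x\frac{n!}{(n-\alpha_x)!\,n^{\alpha_x}}\Big)\,\E\,\partial^\alpha g(\zeta).
\]
Here the coordinates of $\zeta$ are independent, and $n\zeta_x$ is the sum of a $\mathrm{Bin}(n-\alpha_x,u_x)$ variable and $\alpha_x$ independent uniform variables on $[0,1]$. The prefactor is at most $1$ and equals $1-O(1/n)$. Also $|\E\zeta-u|+\E|\zeta-u|^2=O(1/n)$. Taylor's formula yields
\begin{equation}\label{eq:bern}
\|\mathsf B_ng\|_{C^4}\le\|g\|_{C^4},\qquad\|g-\mathsf B_ng\|_{C^l}\le\frac Cn\|g\|_{C^{l+2}}\quad(l=0,2).
\end{equation}

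Extend $f$ by a bounded linear operator from $C^4(\cV)$ to $C^4(\R^d)$, for example by higher-order reflection across the faces followed by a cutoff. Put
\[
f_0=f\circ\psi_s,\qquad n_j=4^{j+1},\qquad f_{j+1}=f_j-\mathsf B_{n_j}f_j .
\]
The first bound in \eqref{eq:bern} gives $\|f_j\|_{C^4}\le C2^jc_0$. Applying the second bound twice gives, for $j\ge2$,
\[
\|f_j\|_\infty\le\frac{C\,\|f_{j-2}\|_{C^4}}{n_{j-1}n_{j-2}}\le C'c_0\,8^{-j}.
\]
Let $\pi_j=\frac78\,8^{-j}$ for $j\ge0$. If $c_0$ is small enough, then $\|f_j\|_\infty\le\pi_j/2$ for all $j\ge0$.

The procedure draws $j$ with probability $\pi_j$. For each $x\in\cX$, it reads $n_j$ fresh responses and records the frequency $\widehat u_x$ of $x$ among them. It returns heads with probability $\frac12+f_j(\widehat u)/\pi_j\in[0,1]$. The overall probability of heads is
\[
\frac12+\sum_j\mathsf B_{n_j}f_j(p_{v,s})=\frac12+\sum_j(f_j-f_{j+1})(p_{v,s})=\frac12+f(v).
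\]
The expected number of responses is $C_0=|\cX|\sum_j\pi_jn_j<\infty$. Each $f_j$ is a bounded linear function of $f$, which gives measurability. \qed

\subsubsection*{Proof of Lemma~\ref{lem:correct}}

The Landau--Kolmogorov inequality on the cube states that $\|g\|_{C^4}\le C\|g\|_\infty^{1/2}\|g\|_{C^8}^{1/2}$. With \eqref{eq:close}, it gives $\|q_1(y\mid\cdot)-q_s(y\mid\cdot)\|_{C^4}=O(m^{(9-J)/2})$ uniformly in $y$. Let $\eta=C'm^{(9-J)/2}$ with $C'$ large. For large $m$ we have $\eta<1$, and
\[
f_{y,s}(v)=\frac{|\mathcal I|(1-\eta)}{2\eta}\big(q_1(y\mid v)-q_s(y\mid v)\big)
\]
satisfies $\|f_{y,s}\|_{C^4}\le c_0$ and $\int_{\mathcal I}f_{y,s}(v)\,dy=0$.

On an independent event of probability $\eta$, repeat the following round with fresh responses. Draw $y$ uniformly from $\mathcal I$, and accept it with probability $\frac12+f_{y,s}(v)$, using Lemma~\ref{lem:coin}. Each round succeeds with probability $\frac12$. The accepted value has density $(1+2f_{y,s}(v))/|\mathcal I|$, which is the density in Step 3. The final output has density
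\[
(1-\eta)q_s+\frac\eta{|\mathcal I|}+(1-\eta)(q_1-q_s)=(1-\eta)q_1+\frac\eta{|\mathcal I|}
\]
for every $v$ and $s$. It is therefore CF. The expected number of rounds is $2$, so Wald's identity bounds the budget by $2C_0\eta$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:expand}}

Write $p=p_{v,s}$ and $\epsilon=m^{-1/2}$. The integrand in $\mathcal E_mP$ is
\[
P(p+\epsilon\Delta,i\theta)\exp\Big\{i\theta\int_0^1\nabla h(p+r\epsilon\Delta)\cdot\Delta\,dr+\tfrac12\kappa(p+\epsilon\Delta)^2(i\theta)^2\Big\}.
\]
Expand it in $\epsilon$, with $\Delta$ held fixed. The exponential has modulus at most $1$, so the $n$-th derivative in $\epsilon$ is bounded by $C(1+|\theta|+|\Delta|)^C$. The remainder thus has expectation $O(m^{-n/2}\log^Cm)$. Each Taylor coefficient is a polynomial in $(\Delta,i\theta)$, with real coefficients smooth in $v$, multiplied by
\[
\exp\big\{i\theta\,\nabla h(p)\cdot\Delta-\tfrac12\kappa(p)^2\theta^2\big\}.
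\]
At order zero, this polynomial is $P(p,i\theta)$.

It remains to expand $\E_{v,s}[\Delta^\alpha e^{\zeta\cdot\Delta}]=\partial_\zeta^\alpha\,\E_{v,s}e^{\zeta\cdot\Delta}$ at $\zeta=i\theta\nabla h(p)$. The function $\Lambda(\zeta)=\log\sum_xp(x)e^{\zeta_x}-\zeta\cdot p$ is holomorphic in a fixed neighborhood of $0$. Let $\Lambda_j$ be its homogeneous part of degree $j$. It has real coefficients that are smooth in $v$, and $\Lambda_0=\Lambda_1=0$. For complex $|\zeta|\le C\log m$,
\[
\E_{v,s}e^{\zeta\cdot\Delta}=e^{m\Lambda(\epsilon\zeta)}=e^{\Lambda_2(\zeta)}\exp\Big\{\sum_{j\ge1}\epsilon^j\Lambda_{j+2}(\zeta)\Big\}.
\]
The last factor has an expansion in powers of $\epsilon$, with polynomial coefficients, leading term $1$, and remainder $O(\epsilon^n\log^Cm)$. By Cauchy's estimates, this expansion can be differentiated in $\zeta$. At $\zeta=i\theta\nabla h(p)$, equations \eqref{eq:var} and \eqref{eq:lin} give
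\[
\Lambda_2(\zeta)-\tfrac12\kappa(p)^2\theta^2=-\tfrac12t(v)\theta^2 .
\]
Collecting powers of $\epsilon$ proves the lemma. \qed

\subsubsection*{Proof of Lemma~\ref{lem:info}}

Suppose first that $b$ is smooth and vanishes for $v$ near $\partial\cV$. Fix the seed, the value $z$, and a string $x_1,\dots,x_n$ on which the predictor stops. Its output $\hat y$ does not depend on $v$, and
\[
\int_\cV\dv_v\Big[H(\hat y,z,v)\,b(z,v)\,\phi_{v,s}(z)\prod_{i\le n}p_{v,s}(x_i)\Big]dv=0 .
\]
Sum over these strings, and integrate over $z$ and the seed. With $M_n=\sum_{i\le n}\nabla_v\log p_{V,s}(X_i)$, we obtain
\[
\E_s\Big[b\cdot\nabla_vH+H\big(\dv_vb+b\cdot\nabla_v\log\phi_{V,s}(Z)+b\cdot M_N\big)\Big]=0 .
\]
Fubini's theorem applies because $|M_N|\le CN$ and $\E N<\infty$.

Write $M_N=\sqrt m\,L+(M_N-M_m)$. By Wald's second identity, $\E_s|M_N-M_m|^2\le C\,\E_s[N-m]=o(m)$. Since $\E_sH^2=O(1/m)$, the Cauchy--Schwarz inequality shows that all terms other than $b\cdot\nabla_vH$ and $\sqrt m\,H\,b\cdot L$ have expectation $o(1)$. This proves the claim for such $b$.

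Finally, the expectation in the lemma is linear in $b$ and is bounded by $C\|b\|_{L^2(dz\,dv)}$, uniformly in $m$. The general case follows by density. \qed

\end{document}
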